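\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Random Mixtures of Valid Policies in Target Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A policy of target class classification is valid when its transition graph is a tree oriented towards the target class. With $n$ non-target classes, such a policy finishes within $n$ steps. We ask how long the process can last when several valid policies are available and every step is made by one of them, drawn at random with fixed weights. The largest expected duration is $\Theta(2^{n/2})$ for two policies and $\Theta(3^{n/3})$ for three or more. The bounds hold for all weights, and the upper and lower bounds differ by a factor below $1.51$. Thus three policies are essentially as slow as any number of them. The proof rests on a sharp inequality for network flows: in an acyclic unit flow with $n$ inner vertices, the products of the arc values along the source--sink paths sum to at least $3^{-n/3}$. The same inequality gives the best possible lower bound on the probability that a randomly composed policy brings a given class to the target.
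\end{abstract}

\section{Introduction}

In Target Class Classification (\textbf{TCC}) an object is classified repeatedly. Each classification triggers an action that moves the object to a new class, and the aim is to reach one distinguished class [1,2]. The medical prototype is a treatment regime, where the classes are conditions of a patient and the target is the normal condition. Aslanyan and Sahakyan [2] describe the transition graph of a single policy. They also describe the graph that arises when several institutions apply their own policies to the same classes, and note that it has a stochastic interpretation, which they leave aside.

We study the most favourable case of that stochastic model. Every institution has passed validation, so its policy alone cures every patient. However, the institution responsible for each step is drawn at random. The patient is then cured with probability one, but one institution can undo the progress made by another. \emph{How long can the treatment take, and does the worst case keep deteriorating as institutions are added?}

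For $m$ policies and $n$ non-target classes there is an obvious bound $nm^n$, obtained by waiting until the most likely policy is drawn $n$ times in a row. We show that the expected duration is in fact less than $2.27\cdot3^{n/3}$, whatever $m$ and the weights are, and that three equally likely policies can take at least $1.5\,(3^{n/3}-1)$ steps on average. As far as we know, this extremal question has not been considered before.

The question has several neighbours. The closest model is that of Yaz{\i}c{\i}o\u{g}lu [13], who studies switching between absorbing Markov chains. He shows that switching can destroy absorption and gives graph conditions that preserve it; these results concern almost sure absorption rather than its duration. For the average reward criterion in unichain decision processes, Ortner [10] proves that mixtures of optimal policies remain optimal. Parrondo's games [7] are the classical example of the opposite effect, in which mixing reverses the behaviour of the components.

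A second connection is with extremal hitting times. On regular digraphs the slowest random walk is a walk on a line with loops [11], so the times are polynomial. Exponential times occur for walks biased along shortest paths [3] and for randomized compass routing [4]. The example in [4] consists of parallel paths on which a wrong step causes a restart, and our lower bound uses the same device. Our main contribution is the matching upper bound.

Finally, the flow inequality behind that bound resembles the van der Waerden bound for permanents, with paths in place of perfect matchings. Inequalities of that family are often proved through stable polynomials [6,12], but path polynomials are not stable in general. A standard entropy estimate gives the base $e^{1/e}=1.4446\ldots$ for our problem. The true base is $3^{1/3}=1.4422\ldots$, the maximum of $k^{1/k}$ over integers, familiar from the Moon--Moser theorem [9]. The difficulty is to show that the integer optimum prevails although the flows are arbitrary real numbers.

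Section 2 defines the model and lists the supporting statements P1--P5. Section 3 recalls two structural results and then proves three theorems. Theorem 1 is the flow inequality, Theorem 2 determines the duration, and Theorem 3 treats randomly composed policies.

\section{The mixed \textbf{TCC} model and the tools}

\subsection{Policies and mixtures}

Let $V$ be a set of $n$ classes, and let $v_0\notin V$ be the target class. A \emph{policy} is a map $A:V\to V\cup\{v_0\}$. It is \emph{valid} if, for every $v\in V$, the track $v,A(v),A(A(v)),\ldots$ reaches $v_0$.

Take valid policies $A_1,\ldots,A_m$, not necessarily distinct, and positive weights $p_1,\ldots,p_m$ with sum $1$. Put
\[
P(u,v)=\sum_{i:\,A_i(u)=v}p_i .
\]
There are two natural ways to combine the policies at random.
\begin{itemize}
\item \textbf{Mixture.} At every step, independently, policy $A_i$ is applied with probability $p_i$. This is the Markov chain with transition probabilities $P$, stopped at $v_0$.
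\item \textbf{Composite policy.} Every class, independently and once and for all, adopts the transition of $A_i$ with probability $p_i$.
\end{itemize}
We write $T_m(n)$ for the supremum of the expected number of steps of the mixture, over all valid policies $A_1,\ldots,A_m$, all weights and all initial classes.

\subsection{Flows, definitions, properties}

An \emph{$n$-flow} is a family of numbers $f_{uv}\ge0$, $0\le u<v\le n+1$, such that $\sum_v f_{0v}=1$ and
\[
\sum_{u<v}f_{uv}=\sum_{w>v}f_{vw}=:\varphi_v\qquad(1\le v\le n).
\]
The vertex $0$ is the source, $n+1$ is the sink, and $\varphi_v\in[0,1]$ is the \emph{load} of the inner vertex $v$. The \emph{support} consists of the arcs with $f_{uv}>0$. The \emph{weight} of a path is the product of $f_{uv}$ over its arcs, and $Z(f)$ is the total weight of the simple paths from the source to the sink. The definition of $Z$ also applies to flows whose support has cycles.

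We use natural logarithms and write $x^+=\max(x,0)$,
\[
\psi(x)=-x\ln x,\qquad K(a,b)=a\ln(a/b)-a+b,
\]
with $\psi(0)=K(0,0)=0$. The following facts are standard; for P1 and P2 see [5].

\smallskip
\textbf{P1.} A unit flow on a digraph with $n$ inner vertices can be decreased along cycles until its support is acyclic. After renumbering the inner vertices, the result is an $n$-flow.

\smallskip
\textbf{P2.} If every source--sink cut of a network has capacity at least $1$, then some convex combination of simple source--sink paths respects the capacities.

\smallskip
\textbf{P3.} Suppose that $v_0$ is reachable from every state of a finite chain $P$, and fix an initial state in $V$. The expected numbers $N_v$ of visits to the states $v\in V$ before absorption, counting time zero, are finite. Their sum is the expected absorption time, and
\[
N_v\ge\sum_{u\in V}N_uP(u,v),\qquad 1=\sum_{u\in V}N_uP(u,v_0).
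\]

\textbf{P4.} The function $\psi$ is concave, with maximum $\psi(1/e)=1/e$. By Taylor's formula, for $a,b>0$,
\[
\frac{(a-b)^2}{2\max(a,b)}\le K(a,b)\le\frac{(a-b)^2}{2\min(a,b)} .
\]

\textbf{P5.} Let $f,g$ be $n$-flows such that the support of $g$ lies in that of $f$, and let $\varphi'_v$ be the loads of $g$. Then
\begin{equation}\label{gibbs}
-\ln Z(f)\le\sum_{v=1}^n\psi(\varphi'_v)+\sum_{g_{uv}>0}g_{uv}\ln\frac{g_{uv}}{f_{uv}} .
\end{equation}

Statement P5 is the Gibbs variational inequality. To check it, walk from the source, moving from $u$ to $v$ with probability $g_{uv}/\varphi'_u$, where $\varphi'_0=1$. The random path uses the arc $(u,v)$ with probability $g_{uv}$ and the inner vertex $v$ with probability $\varphi'_v$. Its $f$-weight divided by its probability equals $\prod(f_{uv}/g_{uv})\prod\varphi'_v$, with products over its arcs and its inner vertices. This ratio has expectation at most $Z(f)$, and Jensen's inequality gives (\ref{gibbs}).

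\section{Properties of mixed $TCC$ graphs}

Two known results describe a single policy.

\smallskip
\textbf{T1} [1,2]. A policy is valid exactly when its graph is a spanning tree oriented towards $v_0$.

\smallskip
\textbf{T2} [2]. In the graph of an arbitrary policy, every component not containing $v_0$ consists of a loop or an oriented cycle, with trees oriented towards it.

\smallskip
By T1, each valid policy supplies a simple path from any class to the target. The weighted average of these paths is a unit flow, so we begin with flows.

\subsection{The flow inequality}

\begin{theorem}\label{flow}
Every $n$-flow $f$ satisfies $Z(f)\ge3^{-n/3}$. Equality is attained whenever $3$ divides $n$.
\end{theorem}

For equality, send $1/3$ along each of three paths with $n/3$ inner vertices and no inner vertex in common.

Taking $g=f$ in P5 gives only $Z(f)\ge e^{-n/e}$. The loss comes from loads slightly above $1/3$. We show that in a suitably ordered extremal flow a sustained excess of load forces flow onto arcs $(v,v+2)$. A better $g$ is obtained by rerouting part of this flow along arcs $(v,v+3)$.

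\begin{proof}
Let $z_n$ be the minimum of $Z$ over the compact set of $n$-flows. We have $z_0=1$, and $z_n\le z_{n-1}$ because a vertex may be left unused. Put
\[
c=\frac{\ln3}{3}=0.366204\ldots,\qquad
\kappa=\ln3-1<0.1,\qquad
\mu=\frac1e-c<0.0017 .
\]
We first establish
\begin{equation}\label{weak}
-\ln z_n\le cn+4\mu ,
\end{equation}
and remove the term $4\mu$ at the end. By induction on $n$, it suffices to prove (\ref{weak}) when $z_n<z_{n-1}$. In that case all loads of every minimizer are positive.

\medskip
$\alpha)$ \emph{Some minimizer $f$ satisfies, for all $1\le u<v\le n$,}
\begin{equation}\label{stair}
f_{uv}=\Bigl(\min\Bigl\{\varphi_u,\ \varphi_v,\ 1-\sum_{u<w<v}\varphi_w,\ \sum_{u\le w\le v}\varphi_w-1\Bigr\}\Bigr)^+ .
\end{equation}

The argument is an uncrossing of the kind used for transportation problems [8]. Write $t=n+1$ and let $f$ be any minimizer. Let $h_v$ be the total weight of the paths from $0$ to $v$, and $k_v$ that of the paths from $v$ to $t$. These numbers are positive, with $h_0=k_t=1$ and $h_t=k_0=Z(f)$. Give every pair $(u,v)$ with $u\ne t$ and $v\ne0$ the length $h_uk_v$, including the pairs with $u\ge v$. Let $d_v$ be the distance from $0$ to $v$, and let $\pi$ be a shortest path from $0$ to $t$.

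By P1, $Z((1-\theta)f+\theta\mathbf 1_\pi)\ge z_n$ for $0\le\theta\le1$. At $f$, the partial derivative of $Z$ in the coordinate $(u,v)$ is at most $h_uk_v$, with equality if $u<v$. Differentiating at $\theta=0$ therefore gives the first inequality in
\[
d_t\ge\sum f_{uv}h_uk_v\ge\sum f_{uv}(d_v-d_u)=d_t .
\]
The second is the triangle inequality. Hence
\begin{equation}\label{tight}
d_v-d_u\le h_uk_v\quad(u\ne t,\ v\ne0),\quad\text{with equality on the support of }f .
\end{equation}
Since all loads are positive, it follows that
\[
d_v=\min_{u\ne t}(d_u+h_uk_v)\quad(v\ne0),\qquad
d_u=\max_{v\ne0}(d_v-h_uk_v)\quad(u\ne t).
\]
So $d_v$ is a strictly increasing function of $k_v$, and $d_u$ is a strictly decreasing function of $h_u$. Also, $d$ increases strictly along the arcs of the support, so $d_0<d_v<d_t$ for inner $v$. Thus for every minimizer the three conditions
\[
d_0\le\dots\le d_t,\qquad h_0\ge\dots\ge h_n,\qquad k_1\le\dots\le k_t
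\]
are equivalent. Call a minimizer \emph{sorted} if they hold. Renumbering the inner vertices by $d$ produces a sorted minimizer, and the sorted minimizers form a compact set. Choose one with the least value of $\sum f_{uv}(v-u)^2$.

Suppose that its support contains $(u,v)$ and $(u',v')$ with $u<u'<v'<v$. By (\ref{tight}),
\[
h_uk_v+h_{u'}k_{v'}\le h_uk_{v'}+h_{u'}k_v,
\]
that is, $(h_u-h_{u'})(k_v-k_{v'})\le0$. Both factors are nonnegative, so one of them vanishes. Move the same small amount of flow from these two arcs to $(u,v')$ and $(u',v)$. If $h_u=h_{u'}$, the recursion $h_w=\sum_{x<w}h_xf_{xw}$ shows that $h$ does not change. If $k_v=k_{v'}$, then likewise $k$ does not change. In both cases the new flow is a sorted minimizer with smaller $\sum f_{uv}(v-u)^2$, a contradiction.

The arcs of the support can therefore be listed so that both their tails and their heads are nondecreasing. In this order, lay them end to end on $[0,\infty)$ as intervals of lengths $f_{uv}$. Put $y_v=\varphi_1+\dots+\varphi_v$. The arcs entering an inner vertex $v$ fill $[y_{v-1},y_v]$. The arcs leaving the source fill $[0,1]$, so those leaving an inner vertex $u$ fill $[y_{u-1}+1,y_u+1]$. Thus $f_{uv}$ is the length of $[y_{u-1}+1,y_u+1]\cap[y_{v-1},y_v]$, which is (\ref{stair}). We fix this minimizer $f$.

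\medskip
$\beta)$ \emph{A statement about sequences.} Let $\ell\ge5$, let $x_1,\ldots,x_\ell$ be real numbers, and put $w_j=x_1+\dots+x_j$, with $w_0=0$. Let $B=\{1,2,\ell-1,\ell\}$. Put $\eta_v=0$ for $v\in B$ and $\eta_v=|x_v|$ otherwise. Then there are numbers $\Lambda\ge0$ and $\omega_0,\ldots,\omega_\ell$ such that:
\begin{enumerate}
\item[(a)] $\omega_0=\omega_1=\omega_2=0$ and $\omega_{\ell-2}=\omega_{\ell-1}=\omega_\ell=\Lambda$;
\item[(b)] $w_\ell\le\Lambda+\sum_{v\in B}x_v^+$;
\item[(c)] $0\le\omega_{j+3}-\omega_j\le(w_{j+3}-w_j)^+$ for $0\le j\le\ell-3$;
\item[(d)] any two of $\omega_j,\omega_{j+1},\omega_{j+2}$ differ by at most $\eta_{j+1}+\eta_{j+2}$, for $0\le j\le\ell-2$.
\end{enumerate}

To see this, let
\[
L=\max(w_0,w_1,w_2),\qquad U=\min(w_{\ell-2},w_{\ell-1},w_\ell),\qquad \Lambda=(U-L)^+ .
\]
Then (b) holds, because $L\le x_1^++x_2^+$ and $w_\ell-U\le x_{\ell-1}^++x_\ell^+$. If $\Lambda=0$, take all $\omega_j=0$.

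Otherwise fix a level $r\in(L,U)$. Call an index $j\le\ell-2$ \emph{low} if $w_j,w_{j+1},w_{j+2}\le r$, \emph{high} if all three exceed $r$, and \emph{mixed} in the remaining case. The index $0$ is low and $\ell-2$ is high. Let $j_1$ be the first high index and $j_0$ the last low index before it. All indices strictly between them are mixed.

Set $\chi_j(r)=1$ if $w_i>r$ for some $i\equiv j\pmod3$ with $j_0\le i\le j$, and $\chi_j(r)=0$ otherwise. This is a piecewise constant function of $r$, and we define
\[
\omega_j=\int_L^U\chi_j(r)\,dr .
\]
We have $\chi_j=0$ for $j\le j_0+2$ and $\chi_j=1$ for $j\ge j_1$, which gives (a). Next, $\chi_j\le\chi_{j+3}$, and strict inequality implies $j\ge j_0$ and $w_j\le r<w_{j+3}$. This gives (c).

Finally, if $\chi_j,\chi_{j+1},\chi_{j+2}$ are not all equal, then $j_0<j<j_1$, so $j$ is mixed. Let $\bar w_i$ be the point of $[L,U]$ nearest to $w_i$. The levels $r\in(L,U)$ at which $j$ is mixed have measure at most $|\bar w_{j+1}-\bar w_j|+|\bar w_{j+2}-\bar w_{j+1}|$. The first three $\bar w_i$ equal $L$ and the last three equal $U$, so $|\bar w_v-\bar w_{v-1}|\le\eta_v$ for every $v$. This gives (d).

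\medskip
$\gamma)$ \emph{Blocks and runs.} A \emph{block} is either one inner vertex with $\varphi_v\le0.29$, or two consecutive inner vertices with $\varphi_v+\varphi_{v+1}\ge0.87$. We have $\psi(0.29)<0.3590$ and $\psi(0.435)<0.3622$. By P4, every block $S$ therefore satisfies
\begin{equation}\label{block}
\sum_{v\in S}\psi(\varphi_v)\le c|S|-0.007\le c|S|-4\mu .
\end{equation}
Fix a maximal family of disjoint blocks. The remaining inner vertices split into maximal intervals, which we call \emph{runs}. No run contains a block, and the number of runs exceeds the number of chosen blocks by at most one.

We shall obtain $g$ from $f$ by changing only arcs with both ends in the same run. The \emph{cost} of a run is the part of the right-hand side of (\ref{gibbs}) that comes from its vertices and from the arcs inside it.

\medskip
$\delta)$ \emph{A run of $\ell$ vertices can be given cost at most $c\ell+4\mu$.}

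If $\ell\le4$, change nothing and use $\psi\le c+\mu$. Let $\ell\ge5$, number the vertices of the run $1,\ldots,\ell$, and apply $\beta)$ to $x_v=\varphi_v-1/3$. Put $E=\sum_v\eta_v^2$. Since the run contains no block,
\[
\varphi_v+\varphi_{v+1}<0.87,\qquad 0.29<\varphi_v<0.58,\qquad |x_v|<1/4 .
\]
Formula (\ref{stair}) now yields
\begin{align*}
f_{j+1,j+3}&=(w_{j+3}-w_j)^+ &&(0\le j\le\ell-3),\\
f_{j,j+3}&\ge\min\{0.29,\ 1-0.87,\ 4\cdot0.29-1\}=0.13 &&(1\le j\le\ell-3).
\end{align*}
Call these arcs \emph{short} and \emph{long}, respectively. For the same ranges of $j$ put
\[
g_{j+1,j+3}=f_{j+1,j+3}-\frac{\omega_{j+3}-\omega_j}{9},\qquad
g_{j,j+3}=f_{j,j+3}+\frac{\omega_{j+2}-\omega_j}{9}.
\]
By (c), a short arc loses at most one ninth of its value. By (d), a long arc changes by at most $1/18$, so its value stays above $0.065$. Thus $g\ge0$, and no arc is added to the support.

To check conservation, extend $\omega$ by $0$ to the left and by $\Lambda$ to the right. By (a), both corrections then vanish for $j$ outside the stated ranges. The inflow and the outflow of a vertex $v$ change by
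\[
\frac{-(\omega_v-\omega_{v-3})+(\omega_{v-1}-\omega_{v-3})}{9}
\quad\text{and}\quad
\frac{-(\omega_{v+2}-\omega_{v-1})+(\omega_{v+2}-\omega_v)}{9}.
\]
These are equal, so $g$ is a flow with loads
\[
\varphi'_v=\varphi_v-(\omega_v-\omega_{v-1})/9 .
\]
The total load decreases by $\Lambda/9$, and hence so does the sum of the arc values. Also, $\varphi'_v=\varphi_v$ for $v\in B$.

\smallskip
\emph{The arcs.} We use $g\ln(g/f)=(g-f)+K(g,f)$. A short arc that loses $s$ retains at least $8s$, so it has $K\le s/16$ by P4. The losses add up to $3\Lambda/9$, so the short arcs have total $K$ at most $\Lambda/48$. By P4 and (d), the long arcs have total $K$ at most
\[
\sum_j\frac{(\eta_{j+1}+\eta_{j+2})^2}{81\cdot0.13}\le\frac{4E}{81\cdot0.13}\le0.38E .
\]
Therefore the arcs inside the run satisfy
\begin{equation}\label{arcs}
\sum g_{uv}\ln\frac{g_{uv}}{f_{uv}}\le-\frac\Lambda9+\frac\Lambda{48}+0.38E .
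\end{equation}

\emph{The vertices.} We use the identity
\begin{equation}\label{psi}
\psi(y)=c+\kappa\,(y-1/3)-K(y,1/3).
\end{equation}
For $v\notin B$, property (d) gives $|\varphi'_v-\varphi_v|\le(\eta_v+\eta_{v+1})/9$. By the triangle inequality for the Euclidean norm,
\[
\Bigl(\sum_{v\notin B}(\varphi'_v-1/3)^2\Bigr)^{1/2}\ge\sqrt E-\frac29\sqrt E=\frac79\sqrt E .
\]
Since $0<\varphi'_v<0.58+1/18<2/3$, statement P4 gives
\[
\sum_{v\notin B}K(\varphi'_v,1/3)\ge\frac34\cdot\frac{49}{81}E\ge0.45E .
\]
For $v\in B$ we have $\kappa x_v^+-K(\varphi_v,1/3)\le\mu$. Indeed, the left side equals $\psi(\varphi_v)-c$ if $x_v>0$, and is nonpositive otherwise. Summing (\ref{psi}) and using (b), we get
\begin{align}
\sum_{v=1}^\ell\psi(\varphi'_v)
&=c\ell+\kappa\Bigl(w_\ell-\frac\Lambda9\Bigr)-\sum_{v=1}^\ell K(\varphi'_v,1/3)\notag\\
&\le c\ell+\frac89\kappa\Lambda+4\mu-0.45E .\label{vertices}
\end{align}
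In the sum of (\ref{arcs}) and (\ref{vertices}), the coefficient of $E$ is negative. So is the coefficient of $\Lambda$:
\[
\frac89\kappa-\frac19+\frac1{48}<-\frac1{45}+\frac1{48}<0 .
\]
Hence the cost is at most $c\ell+4\mu$.

\medskip
$\epsilon)$ \emph{Summation and removal of the constant.} Make these changes in all runs and apply P5. Arcs outside the runs contribute nothing, and the loads in the blocks are unchanged. By (\ref{block}), the blocks cancel the terms $4\mu$ of all runs except at most one. This proves (\ref{weak}).

Put $\rho_n=3^{n/3}z_n$, so that $\rho_n\ge e^{-4\mu}$ for all $n$. Take two copies of a minimizing $n$-flow. Replace the sink of the first and the source of the second by three common new vertices, and split each arc incident to a replaced vertex equally among the three. The result is a $(2n+3)$-flow with $Z=3(z_n/3)^2$. Consequently $\rho_{2n+3}\le\rho_n^2$. If some $\rho_n$ were less than $1$, iteration would give values tending to $0$, contrary to the uniform lower bound. Hence $\rho_n\ge1$ for every $n$. \qed
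\end{proof}

\subsection{Duration of a mixture}

\begin{theorem}\label{time}
For every $n\ge1$ and every $m\ge3$,
\[
\frac32\bigl(3^{n/3}-1\bigr)\le T_m(n)\le\frac{3^{n/3}-1}{3^{1/3}-1}<2.27\cdot3^{n/3}.
\]
For two policies,
\[
2\bigl(2^{n/2}-1\bigr)\le T_2(n)\le\frac{2^{n/2}-1}{\sqrt2-1}.
\]
In any mixture of valid policies, the expected number of visits to any one class is at most $3^{(n-1)/3}$. Three policies attain this value whenever $n\equiv1\pmod3$.
\end{theorem}

\begin{proof}
$\alpha)$ \emph{The general upper bound.} Fix a mixture and an initial class. Number the classes $1,\ldots,n$ so that $N_1\ge\dots\ge N_n$. Give the target the number $n+1$ and put $N_{n+1}=1$.

Fix $j\le n$ and follow the track of $A_i$ from $j$. Call a class on this track a \emph{record} if its number exceeds those of all earlier classes on the track. The records form an increasing path $\pi_i$ from $j$ to $n+1$. After a shift of indices, $f=\sum_ip_i\mathbf 1_{\pi_i}$ is an $(n-j)$-flow.

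Let $(u,v)$ be an arc of $\pi_i$, and let $u'$ be the class just before $v$ on the track. Then $A_i(u')=v$ and $u'\le u$, so $N_{u'}\ge N_u$. By P3, for $j<v\le n+1$,
\[
N_v\ge\sum_ip_i\sum_{x:\,A_i(x)=v}N_x\ge\sum_{j\le u<v}N_uf_{uv}.
\]
By induction on $v$, the number $N_v$ is at least $N_j$ times the total $f$-weight of the paths from $j$ to $v$. For $v=n+1$ this reads
\begin{equation}\label{visits}
N_j\le1/Z(f).
\end{equation}
Theorem~\ref{flow} gives $N_j\le3^{(n-j)/3}$. The case $j=1$ is the bound for one class, and summation over $j$ gives the bound on $T_m(n)$.

\medskip
$\beta)$ \emph{Two policies.} Now $f$ is a combination of two increasing paths, with weights $p$ and $q=1-p$. Their common vertices cut $f$ into consecutive pieces, and $Z(f)$ is the product of the values of the pieces. A piece in which the two paths have $a$ and $b$ inner vertices has value $p^{a+1}+q^{b+1}$. We claim that
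\[
p^{a+1}+q^{b+1}\ge2^{-(a+b)/2}.
\]
By symmetry assume $a\le b$. The function $y^{a+1}+(1-y)^{b+1}$ is convex on $[0,1]$, and its derivative at $1/2$ is $(a+1)2^{-a}-(b+1)2^{-b}\ge0$. So for $p\ge1/2$ the value of the piece is at least $(2^{-a}+2^{-b})/2\ge2^{-(a+b)/2}$.

For $p<1/2$ we have $\psi(q)\le\frac12\ln2$ and $\psi(p)+\psi(q)\le\ln2$. The weighted inequality of arithmetic and geometric means gives
\[
p\cdot p^a+q\cdot q^b\ge\exp\bigl(-a(\psi(p)+\psi(q))-(b-a)\psi(q)\bigr)\ge2^{-(a+b)/2}.
\]
This proves the claim. Hence $Z(f)\ge2^{-(n-j)/2}$ in (\ref{visits}), and we sum over $j$.

\medskip
$\gamma)$ \emph{The lower bounds.} Repeating a policy and splitting its weight does not change the mixture, so it suffices to treat $m\in\{2,3\}$. Write $n=mk+r$ with $1\le r\le m$. Take classes $s_1,\ldots,s_r$ and $m$ disjoint lanes of $k$ classes each. Policy $A_i$ passes through $s_1,\ldots,s_r$, then through lane $i$, and then to $v_0$. It sends every class of the other lanes to $s_1$. All these policies are valid. Give them equal weights and start at $s_1$.

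The process consists of independent rounds, each ending in $v_0$ or in a return to $s_1$. A round reaches $v_0$ with probability $m^{-k}$, and its expected length is $r+\sum_{i=0}^{k-1}m^{-i}$. The expected duration is therefore
\[
m^k\Bigl(r+\sum_{i=0}^{k-1}m^{-i}\Bigr)
=\Bigl(r+\frac m{m-1}\Bigr)m^k-\frac m{m-1}
\ge\frac m{m-1}\bigl(m^{n/m}-1\bigr).
\]
The last step uses $m^{r/m}\le1+(m-1)r/m$, which holds by convexity. The class $s_1$ is visited $m^k$ times on average. For $m=3$ and $r=1$ this equals $3^{(n-1)/3}$. \qed
\end{proof}

With equal weights, the worst case is not monotone in the number of policies. For four equally likely policies, all loads of the flow in (\ref{visits}) are multiples of $1/4$, and at these points $\psi\le\frac12\ln2$. Statement P5 with $g=f$ then gives the same upper bound as for two policies, and duplicating the two-policy example gives the same lower bound. So the worst durations for two, three and four equally likely institutions have orders $2^{n/2}$, $3^{n/3}$ and $2^{n/2}$.

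The upper bound can also be stated without reference to policies.

\begin{corollary}
Let $P$ be a Markov chain on $V\cup\{v_0\}$, with $|V|=n$, such that
\[
\sum_{u\in S}\ \sum_{v\notin S}P(u,v)\ge1\qquad\text{for every nonempty }S\subseteq V .
\]
Then the expected time to reach $v_0$ from any state is less than $2.27\cdot3^{n/3}$. In particular, for every $d\ge1$ this bound holds for the simple random walk on a directed multigraph in which each vertex of $V$ has out-degree $d$ and has $d$ arc-disjoint paths to $v_0$.
\end{corollary}

\begin{proof}
By P2, each state $j$ has a convex combination of simple paths to $v_0$ that puts weight at most $P(u,v)$ on every arc $(u,v)$. Point $\alpha)$ of the last proof applies with these paths in place of the tracks. In the multigraph case at least $d$ arcs leave each set $S$, and each has probability $1/d$. \qed
\end{proof}

\subsection{Composite policies}

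A composite of valid policies may contain the cycles described in T2, and an object that enters such a cycle never reaches the target. Theorem~\ref{flow} bounds this risk sharply.

\begin{theorem}
For any valid policies, any weights and any class $s$, the random composite policy leads from $s$ to $v_0$ with probability at least $3^{-(n-1)/3}$. Three equally likely policies attain this bound whenever $n\equiv1\pmod3$.
\end{theorem}

\begin{proof}
The composite follows a given simple path from $s$ to $v_0$ with probability equal to the product of $P(u,v)$ over its arcs. These events are disjoint for different paths. The weighted average of the tracks of $A_1,\ldots,A_m$ from $s$ is a unit flow bounded above by $P$. By P1 it dominates an $(n-1)$-flow $f$. The probability in question is thus at least $Z(f)\ge3^{-(n-1)/3}$.

For equality, take the example from point $\gamma)$ of Theorem~\ref{time} with $m=3$, $r=1$ and $s=s_1$. If $s$ adopts $A_i$, the target is reached exactly when all $k=(n-1)/3$ classes of lane $i$ adopt $A_i$ as well. This has probability $3^{-k}$. \qed
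\end{proof}

\section{Conclusion}

Validating every policy separately does not protect a mixed $TCC$ process from exponential delay, but it bounds that delay independently of the number of policies and of their weights. The worst expected duration has order $2^{n/2}$ for two policies and $3^{n/3}$ for three or more. The latter order, and the sharp bounds for visits to one class and for composite policies, follow from the inequality $Z(f)\ge3^{-n/3}$.

Two questions remain open. One is the exact leading factor of $T_m(n)$, which for $m\ge3$ lies asymptotically between $1.5$ and $2.27$. The other is the growth rate for partly defective policies, when from each class only policies of total weight at least $\theta<1$ are known to reach the target.

\end{document}
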